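# A sharp tolerance condition for approximate projections in multivalued variational inequality and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how inaccurate the projections may be when one seeks a common solution of a multivalued variational inequality and finitely many fixed point problems in a real Hilbert space. The cost mapping is pseudomonotone on the whole space, has convex weakly compact values and is weakly upper semicontinuous along lines. The fixed point mappings are demicontractive and demiclosed, and a common solution is assumed to exist. Our algorithm uses one feasible approximate projection per iteration, with a prescribed tolerance $\eta_k>0$. It converges strongly whenever $\sum_k1/\eta_k=\infty$, so the tolerances may stay constant or even grow like $k\log k$. The condition is sharp in every infinite-dimensional space: if it fails, no deterministic method based on such projections solves all these problems. For bounded feasible sets, and in finite dimension, modified methods need no condition on the tolerances.

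**Keywords:** multivalued variational inequality, pseudomonotone mapping, approximate projection, fixed point problem, nonvanishing errors.

## 1 INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F:H\to2^H$ has nonempty closed convex values. The multivalued variational inequality (MVI) asks for

$$x^*\in C,\quad w^*\in F(x^*)\quad\text{with}\quad\langle w^*,x-x^*\rangle\ge0\quad\forall x\in C.$$

We write $S(MVI)$ for the set of such points $x^*$. Given a finite nonempty family of mappings $S_j:H\to H$, $j\in J$, we look for a point of

$$\Omega:=\bigcap_{j\in J}\operatorname{Fix}(S_j)\cap S(MVI).$$

Methods of extragradient type [12] project onto $C$, and this can often be done only approximately. A standard notion of an approximate projection of $q$ with tolerance $\eta$ is any element of

$$P_C^\eta(q):=\{z\in C:\ \langle q-z,c-z\rangle\le\eta\ \ \forall c\in C\}.\tag{1}$$

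Strongly convergent projection algorithms for pseudomonotone multivalued problems were developed in [2, 11]. Our starting point is [1, Theorem 3.6], which combines one approximate projection of the form (1) per iteration with Halpern's anchoring [8]. It states that the iterates converge strongly to $P_\Omega(x^0)$ when $F$ is pseudomonotone, Lipschitz and sequentially weakly upper semicontinuous, and the $S_j$ are demicontractive. Its proof also uses demiclosedness of the $S_j$. The tolerances must satisfy

$$\eta_k\le\alpha_k^3,\qquad\sum_k\eta_k^{1/4}<\infty,\tag{2}$$

where $\alpha_k\to0$ are the anchoring weights.

Other error models have been studied. Díaz Millán, Ferreira and Ugon [7] use a relative error criterion in finite dimension. Díaz Millán [6] obtains strong convergence for maximal monotone operators from a separation oracle whose errors tend to zero. Le, Mordukhovich and Théra [13] admit bounded nonsummable errors for monotone inclusions and obtain approximate solutions.

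Closest to our approach is an observation of Woodstock [17], extended to inexact projections by Hu [9]. On a compact convex set, projecting a distant point, even with a fixed error, nearly minimizes a linear function. Their estimates depend on the diameter of the set. On an unbounded set the answer to a distant query may itself be distant, and we show that this creates a threshold for the tolerances.

The purpose of this paper is to replace (2) by the exact condition

$$\sum_{k=0}^\infty\frac1{\eta_k}=\infty.\tag{3}$$

Our assumptions A1–A4, stated in Section 3, are weaker than those used in the proof in [1]. In particular, $F$ need not be Lipschitz. We prove the following.

- Under (3), an explicit algorithm converges strongly to $P_\Omega(x^0)$. Each iteration uses one approximate projection, one arbitrary element of a value of $F$, and one evaluation of each $S_j$ (Theorem 3.5).
- If $C$ is bounded, a rescaled version works for every tolerance sequence (Corollary 3.6).
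- A deterministic method that solves all these problems exists if and only if (3) holds or $\dim H<\infty$ (Theorem 4.3).
- For Lipschitz, strongly pseudomonotone variational inequalities in infinite dimension, we find the optimal worst-case error after $N$ projections, up to a factor depending on the condition number. Here the tolerances are assumed to be at least the square of a known bound on the initial error (Theorem 4.4).

We know of no earlier necessary and sufficient condition on the tolerances in (1) for this problem.

Section 2 collects the tools. Section 3 presents the algorithm and proves its convergence. Section 4 shows that the tolerance condition is sharp.

## 2 PRELIMINARIES

The metric projection $\bar p=P_C(p)$ is characterized by $\bar p\in C$ and $\langle p-\bar p,c-\bar p\rangle\le0$ for all $c\in C$. The function $\frac12\operatorname{dist}^2(\cdot,C)$ is convex, with gradient $p-\bar p$ at $p$; see [4]. Weak convergence is denoted by $\rightharpoonup$.

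**Definition 2.1.** The mapping $F$ is *pseudomonotone* if, for all $x,y\in H$, $u\in F(x)$ and $v\in F(y)$,

$$\langle u,y-x\rangle\ge0\ \Longrightarrow\ \langle v,y-x\rangle\ge0.$$

It is *$\mu$-strongly pseudomonotone*, where $\mu>0$, if the conclusion can be replaced by $\langle v,y-x\rangle\ge\mu\|y-x\|^2$.

Exchanging $x$ and $y$ and taking the contrapositive, we see that a pseudomonotone mapping also satisfies

$$\langle u,y-x\rangle>0\ \Longrightarrow\ \langle v,y-x\rangle>0.\tag{4}$$

**Definition 2.2.** A mapping $S:H\to H$ with a fixed point is

(i) *$\beta$-demicontractive*, where $\beta\in[0,1)$, if $\|Sx-z\|^2\le\|x-z\|^2+\beta\|x-Sx\|^2$ for all $x\in H$ and $z\in\operatorname{Fix}(S)$;

(ii) *demiclosed* if $x^n\rightharpoonup x$ and $\|x^n-Sx^n\|\to0$ imply $Sx=x$.

Expanding the square shows that the inequality in (i) is equivalent to

$$\langle x-Sx,x-z\rangle\ge\tfrac{1-\beta}2\|x-Sx\|^2.\tag{5}$$

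A point $z$ that satisfies (5) for all $x$ is fixed, as the choice $x=z$ shows. Hence $\operatorname{Fix}(S)$ is closed and convex.

We measure projection errors by

$$D(c,p):=\tfrac12\|c-p\|^2-\tfrac12\operatorname{dist}^2(p,C),\qquad c\in C,\ p\in H.$$

This is the Euclidean case of the Fenchel coupling used in [14].

**Lemma 2.3.** *Let $c\in C$, $p,s\in H$ and $\bar p=P_C(p)$. Then*

(i) $D(c,p)=\frac12\|c-\bar p\|^2+\langle p-\bar p,\bar p-c\rangle\ge\frac12\|c-\bar p\|^2$;

(ii) $D(c,p+s)\le D(c,p)+\langle\bar p-c,s\rangle+\frac12\|s\|^2$;

(iii) *every $z\in P_C^\eta(p)$ satisfies $D(z,p)\le\eta$.*

*Proof.* Part (i) follows by expanding $\|(c-\bar p)+(\bar p-p)\|^2$. For (ii), expand $\|c-p-s\|^2$ and use the gradient inequality for $\frac12\operatorname{dist}^2(\cdot,C)$. For (iii), note that $D(z,p)=\langle p-z,\bar p-z\rangle-\frac12\|\bar p-z\|^2$. ∎

The next lemma explains why large tolerances can be used. A long projection step followed by a short averaging step is familiar from accelerated gradient methods [3]. Here it makes progress of order $\theta$ while multiplying the tolerance by $\theta^2$, and it needs no bound on $C$.

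**Lemma 2.4.** *Let $y\in C$, $p\in H$, $\theta\in(0,1]$ and $q=y+(p-y)/\theta$. If $z\in C$ and $D(z,q)\le\eta$, then $y^+=(1-\theta)y+\theta z$ satisfies*

$$D(y^+,p)\le(1-\theta)D(y,p)+\theta^2\eta.$$

*Proof.* Put $\bar p=P_C(p)$. We have $y^+-p=\theta(z-q)$ and $\theta(\bar p-q)=(1-\theta)(y-p)+\theta(\bar p-p)$. Since $\bar p\in C$, the hypothesis on $z$ and convexity give

$$\tfrac12\|y^+-p\|^2\le\tfrac{\theta^2}2\|\bar p-q\|^2+\theta^2\eta\le\tfrac{1-\theta}2\|y-p\|^2+\tfrac\theta2\|\bar p-p\|^2+\theta^2\eta.$$

Subtract $\frac12\|\bar p-p\|^2$ from both sides. ∎

## 3 APPROXIMATE PROJECTION ALGORITHM WITH LARGE TOLERANCES

We work under the following assumptions.

**A1.** $F$ is pseudomonotone on $H$.

**A2.** Each $S_j$ is $\beta_j$-demicontractive and demiclosed.

**A3.** $\Omega\ne\emptyset$.

**A4.** If $x,e\in H$, $t_n\downarrow0$ and $u^n\in F(x+t_ne)$, then a subsequence of $\{u^n\}$ converges weakly to a point of $F(x)$.

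In [1], the property in A4 is required along every weakly convergent sequence, whereas we require it only along rays. Taking $e=0$ shows that each $F(x)$ is weakly compact.

In [1], demiclosedness is treated as a consequence of demicontractivity, but it must be assumed separately. For example, let $H=C=\mathbb R$ and $F\equiv\{0\}$, with $Sx=x/2$ for $x\le1$ and $Sx=(x+1)/2$ for $x>1$. Then $S$ is $0$-demicontractive and $\Omega=\{0\}$, yet the iterates of [1] starting at $2$ remain above $1$.

The algorithm of [1] also cannot accept a constant tolerance $\eta>0$. Take $C=[-1,1]$, $F(x)=\{x\}$, $S_j=I$ and $0<x^0<\min\{1,\eta/2\}$. Then $x^0$ is a valid approximate projection at every step, so the iterates need never move. We therefore use a different scheme, with separated step sizes in the spirit of [5].

**Algorithm 3.1.** Choose $x^0\in H$ and $y^0\in C$, and set $p^0=x^0$. (Any approximate projection supplies such a $y^0$.) Choose parameters satisfying

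$$\begin{cases}0<\alpha_k\le\lambda_k\le\theta_k\le1,\qquad\alpha_k/\lambda_k\to0,\qquad\sum_k\alpha_k=\infty,\\[2pt]\sum_k\lambda_k^2/\theta_k<\infty,\qquad\sum_k\theta_k^2\eta_k<\infty.\end{cases}\tag{6}$$

*Step 1.* Take any $v^k\in F(y^k)$. Put $g^k=v^k/\|v^k\|$ if $v^k\ne0$, and $g^k=0$ otherwise. Let $r^k$ be a vector of largest norm among $x^k-S_jx^k$, $j\in J$.

*Step 2.* Compute

$$p^{k+1}=(1-\lambda_k)p^k+\lambda_k(x^k-g^k),$$

$$x^{k+1}=x^k+\alpha_k(x^0-x^k)+\lambda_k(y^k-x^k-r^k).$$

*Step 3.* Put $q^k=y^k+(p^{k+1}-y^k)/\theta_k$. Take any $z^k\in P_C^{\eta_k}(q^k)$ or, more generally, any $z^k\in C$ with $D(z^k,q^k)\le\eta_k$. Set

$$y^{k+1}=(1-\theta_k)y^k+\theta_kz^k.$$

*Step 4.* Increase $k$ by one and return to Step 1.

All the points $y^k$ lie in $C$. Our first lemma takes the place of Lipschitz continuity and weak continuity of $F$.

**Lemma 3.1.** *Assume A1 and A4, and let $\hat x\in C\setminus S(MVI)$. There is $c\in C$ with the following properties.*

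(i) *$\langle u,\hat x-c\rangle>0$ for all $u\in F(c)$.*

(ii) *If $a^n\rightharpoonup\hat x$ and $w^n\in F(a^n)$, then $w^n\ne0$ for large $n$, and*

$$\liminf_{n\to\infty}\big\langle w^n/\|w^n\|,\,a^n-c\big\rangle>0.$$

*Proof.* For each $u\in F(\hat x)$ there is $c_u\in C$ with $\langle u,\hat x-c_u\rangle>0$. By weak compactness, finitely many such points $c_1,\dots,c_m$ suffice for all $u$. The compact convex set

$$\{(\langle u,\hat x-c_i\rangle)_{i=1}^m:\ u\in F(\hat x)\}\subset\mathbb R^m$$

therefore misses the nonpositive orthant. Strict separation gives a convex combination $c'$ of the $c_i$ with $\langle u,\hat x-c'\rangle>0$ for all $u\in F(\hat x)$.

By A4, the same inequality holds for all $u\in F(\hat x+t(c'-\hat x))$ when $t\in(0,1)$ is small enough. For such a $t$, the point $c=\hat x+t(c'-\hat x)$ satisfies (i).

For (ii), fix $e\in H$. By (i) and A4, there are $t_e>0$ and $u\in F(c+t_ee)$ with $\langle u,\hat x-c-t_ee\rangle>0$. Weak convergence and (4) give

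$$\langle w^n,a^n-c-t_ee\rangle>0\quad\text{for all large }n.$$

The choice $e=0$ shows that, after finitely many terms are discarded, $w^n\ne0$ and $\delta_n:=\langle w^n/\|w^n\|,a^n-c\rangle>0$. For general $e$ we obtain

$$\Big\langle\frac{w^n}{\delta_n\|w^n\|},e\Big\rangle<\frac1{t_e}\quad\text{for all large }n.$$

Apply this to both $e$ and $-e$. By the uniform boundedness principle, the vectors $w^n/(\delta_n\|w^n\|)$ are bounded. Their norms are $1/\delta_n$, which proves (ii). ∎

Part (i) and pseudomonotonicity yield the usual Minty description

$$S(MVI)=\{x\in C:\ \langle v,y-x\rangle\ge0\ \ \forall y\in C,\ \forall v\in F(y)\}.\tag{7}$$

In particular, $\Omega$ is closed and convex.

In the next three lemmas we assume A1–A4 and (6). Put

$$x^*=P_\Omega(x^0),\qquad\kappa=\min_{j\in J}\tfrac{1-\beta_j}2,\qquad\bar p^k=P_C(p^k),$$

$$h_k=D(y^k,p^k),\qquad\nu_k=\langle p^k-\bar p^k,\bar p^k-x^*\rangle\ge0.$$

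The exact projections $\bar p^k$ appear only in the analysis. By Lemma 2.3(i), $\|y^k-\bar p^k\|^2\le2h_k$. Define

$$\begin{aligned}V_k&=\tfrac12\|x^k-x^*\|^2+D(x^*,p^k)+h_k,\\R_k&=\|x^k-\bar p^k\|^2+\nu_k+\kappa\|r^k\|^2+\tfrac14h_k,\\b_k&=\langle x^0-x^*,x^k-x^*\rangle-\tfrac14\|x^k-x^*\|^2.\end{aligned}$$

Fix $k_0$ such that $4\alpha_k\le\lambda_k$ for all $k\ge k_0$.

**Lemma 3.2.** *For $k\ge k_0$,*

$$V_{k+1}\le\big(1-\tfrac{\alpha_k}2\big)V_k+\alpha_kb_k-\tfrac{\lambda_k}2R_k+\varepsilon_k,\tag{8}$$

*where $s^k=p^{k+1}-p^k$ and*

$$\varepsilon_k=\theta_k^2\eta_k+\Big(\frac1{\theta_k}+\frac12\Big)\|s^k\|^2+\frac12\|x^{k+1}-x^k\|^2+\frac{2\lambda_k^2}{\theta_k}\big(1+\|x^k-x^*\|\big)^2.$$

*Proof.* Lemma 2.3 gives

$$D(y^k,p^{k+1})\le\Big(\sqrt{h_k}+\frac{\|s^k\|}{\sqrt2}\Big)^2\le\Big(1+\frac{\theta_k}2\Big)h_k+\Big(1+\frac2{\theta_k}\Big)\frac{\|s^k\|^2}2.$$

Applying Lemma 2.4 to Step 3, we obtain

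$$h_{k+1}\le\Big(1-\frac{\theta_k}2\Big)h_k+\frac{\|s^k\|^2}{\theta_k}+\theta_k^2\eta_k.\tag{9}$$

Next, $s^k=\lambda_k(x^k-g^k-p^k)$ and $\|g^k\|\le1$. For every $c\in C$, Lemma 2.3(ii) therefore yields

$$\begin{aligned}D(c,p^{k+1})\le{}&D(c,p^k)+\lambda_k\langle\bar p^k-c,x^k-\bar p^k\rangle-\lambda_k\langle p^k-\bar p^k,\bar p^k-c\rangle\\&-\lambda_k\langle g^k,y^k-c\rangle+\lambda_k\|y^k-\bar p^k\|+\tfrac12\|s^k\|^2.\end{aligned}\tag{10}$$

By Step 2 and (5),

$$\begin{aligned}\tfrac12\|x^{k+1}-x^*\|^2\le{}&\tfrac12\|x^k-x^*\|^2+\alpha_k\big(b_k-\tfrac34\|x^k-x^*\|^2\big)+\lambda_k\langle x^k-x^*,\bar p^k-x^k\rangle\\&+\lambda_k\|x^k-x^*\|\,\|y^k-\bar p^k\|-\lambda_k\kappa\|r^k\|^2+\tfrac12\|x^{k+1}-x^k\|^2.\end{aligned}\tag{11}$$

Add (9), (10) with $c=x^*$, and (11). By (7), $\langle g^k,y^k-x^*\rangle\ge0$. Moreover,

$$\langle\bar p^k-x^*,x^k-\bar p^k\rangle+\langle x^k-x^*,\bar p^k-x^k\rangle=-\|x^k-\bar p^k\|^2,$$

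and Young's inequality gives

$$\lambda_k\|y^k-\bar p^k\|\big(1+\|x^k-x^*\|\big)\le\frac{\theta_k}4h_k+\frac{2\lambda_k^2}{\theta_k}\big(1+\|x^k-x^*\|\big)^2.$$

Since $\lambda_k\le\theta_k$, it follows that

$$V_{k+1}\le V_k-\lambda_kR_k+\alpha_k\big(b_k-\tfrac34\|x^k-x^*\|^2\big)+\varepsilon_k.$$

Finally, Lemma 2.3(i) gives $D(x^*,p^k)\le\|x^k-x^*\|^2+\|x^k-\bar p^k\|^2+\nu_k$. Thus $V_k\le\frac32\|x^k-x^*\|^2+4R_k$, that is,

$$-\tfrac34\|x^k-x^*\|^2\le-\tfrac12V_k+2R_k.$$

Together with $4\alpha_k\le\lambda_k$, this proves (8). ∎

**Lemma 3.3.** *The sequences $\{V_k\}$, $\{x^k\}$, $\{y^k\}$, $\{p^k\}$ and $\{\bar p^k\}$ are bounded, and $\sum_k\varepsilon_k<\infty$.*

*Proof.* Let $B_k=1+\max\{4V_0,V_1,\dots,V_k\}$. Then $\|x^i-x^*\|\le\sqrt{2B_k}$ for $i\le k$. Lemma 2.3(i) and (5) give

$$\|\bar p^k-x^*\|\le\sqrt{2B_k},\qquad\|y^k-x^*\|\le2\sqrt{2B_k},\qquad\|r^k\|\le\kappa^{-1}\sqrt{2B_k}.$$

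The point $p^k$ is a convex combination of $x^0$ and the points $x^i-g^i$, $i<k$, so $\|p^k-x^*\|\le1+\sqrt{2B_k}$.

As $\alpha_k\le\lambda_k$, both $\|s^k\|$ and $\|x^{k+1}-x^k\|$ are at most a constant times $\lambda_k\sqrt{B_k}$. Hence there is $M_0$, depending only on $\kappa$, such that

$$\varepsilon_k\le\xi_kB_k,\qquad\xi_k:=\theta_k^2\eta_k+M_0\lambda_k^2/\theta_k.$$

By (6), $\sum_k\xi_k<\infty$.

Since $b_k\le\|x^0-x^*\|^2\le2V_0$, inequality (8) implies $V_{k+1}\le\max\{V_k,4V_0\}+\varepsilon_k$ for $k\ge k_0$. Thus $B_{k+1}\le(1+\xi_k)B_k$ for these $k$. So $\{B_k\}$ is bounded, and all the assertions follow. ∎

For integers $k\ge0$ and $n\ge1$, let $m(k,n)$ be the least $m>k$ with $\sum_{i=k}^{m-1}\lambda_i\ge n$. Put $I(k,n)=\{k,\dots,m(k,n)-1\}$. By (6), these objects are well defined, and for each fixed $n$,

$$n\le\sum_{i\in I(k,n)}\lambda_i\le n+1,\qquad\lim_{k\to\infty}\sum_{i\in I(k,n)}\alpha_i=0.\tag{12}$$

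**Lemma 3.4.** *For every $\delta>0$ there are integers $n\ge1$ and $K$ such that*

$$k\ge K,\quad b_k\ge\delta\quad\Longrightarrow\quad\sum_{i\in I(k,n)}\lambda_iR_i>n^{-2}.$$

*Proof.* Suppose not. By (12), for each $n$ we can choose $k_n\ge n$ such that $I_n=I(k_n,n)$ satisfies

$$b_{k_n}\ge\delta,\qquad\sum_{I_n}\lambda_iR_i\le n^{-2},\qquad\sum_{I_n}\alpha_i\le n^{-1}.$$

The Cauchy–Schwarz inequality gives

$$\sum_{I_n}\lambda_i\sqrt{R_i}\le\frac{\sqrt{n+1}}n\le\frac2{\sqrt n}.\tag{13}$$

Below, $M_1,M_2,M_3$ are constants independent of $i$ and $n$. The definition of $R_i$ implies

$$\|y^i-x^i\|+\|y^i-\bar p^i\|+\|r^i\|\le M_1\sqrt{R_i}.$$

Step 2, Lemma 3.3 and (13) now show that $\max_{i\in I_n}\|x^i-x^{k_n}\|\to0$.

Restrict $n$ to a subsequence along which $x^{k_n}\rightharpoonup\hat x$. Then

$$\langle x^0-x^*,\hat x-x^*\rangle\ge\delta.\tag{14}$$

For every choice of $i_n\in I_n$ with $R_{i_n}\to0$, we have

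$$x^{i_n}\rightharpoonup\hat x,\qquad y^{i_n}\rightharpoonup\hat x,\qquad\max_{j\in J}\|x^{i_n}-S_jx^{i_n}\|\to0.\tag{15}$$

Such a choice exists because $\min_{I_n}R_i\le n^{-3}$. Hence $\hat x\in C$, and by A2 it is a fixed point of every $S_j$.

Assume that $\hat x\notin S(MVI)$, and take $c$ from Lemma 3.1. By (10), the projection inequality and Lemma 3.3,

$$\lambda_i\langle g^i,y^i-c\rangle\le D(c,p^i)-D(c,p^{i+1})+M_2\big(\lambda_i\sqrt{R_i}+\lambda_i^2\big).$$

The numbers $D(c,p^i)$ are nonnegative and bounded, and $\sum_i\lambda_i^2<\infty$. Summing over $I_n$ and using (13), we obtain

$$\sum_{I_n}\lambda_i\Big(\langle g^i,y^i-c\rangle+\sqrt{nR_i}\Big)\le M_3.$$

Therefore some $i_n\in I_n$ satisfies

$$\langle g^{i_n},y^{i_n}-c\rangle+\sqrt{nR_{i_n}}\le M_3/n.$$

The inner products are bounded, so $R_{i_n}\to0$, and (15) gives $y^{i_n}\rightharpoonup\hat x$. The same inequality gives $\limsup_n\langle g^{i_n},y^{i_n}-c\rangle\le0$, contrary to Lemma 3.1(ii).

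Thus $\hat x\in\Omega$. Since $x^*=P_\Omega(x^0)$, this contradicts (14). ∎

**Theorem 3.5.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and assume A1–A4.*

(i) *Under (6), the sequences $\{x^k\}$ and $\{y^k\}$ of Algorithm 3.1 converge strongly to $P_\Omega(x^0)$, for all choices of $v^k$ and $z^k$.*

(ii) *Let $\eta_k>0$ and $\sum_k1/\eta_k=\infty$. Put $w_k=1/(1+\eta_k)$ and $W_k=1+\sum_{i\le k}w_i$. Then (6), and hence the conclusion of* (i), *holds for*

$$\theta_k=\frac{w_k}{W_k^{3/5}},\qquad\lambda_k=\frac{w_k}{W_k^{9/10}},\qquad\alpha_k=\frac{w_k}{W_k}.\tag{16}$$

*Proof.* (i) Put $U_k=V_k+\sum_{i\ge k}\varepsilon_i$, and let $M>0$ be an upper bound for all $U_k$ and $b_k$. By (8),

$$U_{k+1}\le U_k+\alpha_k\big(b_k-\tfrac12V_k\big)-\tfrac12\lambda_kR_k,\qquad k\ge k_0.\tag{17}$$

Fix $\delta>0$, and take $n$ and $K\ge k_0$ from Lemma 3.4. By Lemma 3.3 and (12), we may enlarge $K$ so that, for all $k\ge K$,

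$$U_k-V_k\le\delta,\qquad\sum_{i\in I(k,n)}\alpha_i\le\min\Big\{1,\frac1{4Mn^2}\Big\}.$$

Define $l_0=K$. Set $l_{t+1}=l_t+1$ if $b_{l_t}<\delta$, and $l_{t+1}=m(l_t,n)$ otherwise. Let $A_t=\sum_{l_t\le i<l_{t+1}}\alpha_i$. Then $A_t\le1$, $A_t\to0$ and $\sum_tA_t=\infty$.

*Case 1: $b_{l_t}<\delta$.* Since $V_{l_t}\ge U_{l_t}-\delta$, inequality (17) gives

$$U_{l_{t+1}}\le(1-A_t/2)U_{l_t}+2\delta A_t.$$

*Case 2: $b_{l_t}\ge\delta$.* Summing (17) and applying Lemma 3.4, we find

$$U_{l_{t+1}}\le U_{l_t}+MA_t-\frac1{2n^2}\le U_{l_t}-MA_t\le(1-A_t/2)U_{l_t}.$$

In both cases,

$$U_{l_{t+1}}-4\delta\le(1-A_t/2)(U_{l_t}-4\delta),$$

so $\limsup_tU_{l_t}\le4\delta$. For $l_t\le k<l_{t+1}$, inequality (17) gives $U_k\le U_{l_t}+MA_t$. Therefore $\limsup_kU_k\le4\delta$.

As $\delta$ was arbitrary, $V_k\to0$. Hence $x^k\to x^*$. By Lemma 2.3(i), also $\bar p^k\to x^*$ and $y^k-\bar p^k\to0$, so $y^k\to x^*$.

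(ii) Since $w_k\ge\frac12\min\{1,1/\eta_k\}$, we have $W_k\to\infty$. By the Abel–Dini theorem, $\sum_kw_k/W_k^a$ diverges for $a=1$ and converges for $a>1$. The ordering of the parameters in (6) is clear, and

$$\frac{\alpha_k}{\lambda_k}=W_k^{-1/10},\qquad\theta_k^2\eta_k\le\frac{w_k}{W_k^{6/5}}=\frac{\lambda_k^2}{\theta_k}.$$

This proves (6). ∎

Condition (6) remains true if all tolerances are multiplied by a constant. It is therefore enough to know an upper bound for $\eta_k$ up to a constant factor. For instance, the single choice

$$\theta_k=(k+1)^{-3/5},\qquad\lambda_k=(k+1)^{-9/10},\qquad\alpha_k=(k+1)^{-1}\tag{18}$$

works for every bounded tolerance sequence, including all those allowed by (2).

On bounded sets, the scaling idea of [17, 9] removes the growth restriction.

**Corollary 3.6.** *Assume A1–A4, let $C$ be bounded, and let $\{\eta_k\}$ be any positive sequence. Use the parameters (18), and in Step 3 take instead*

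$$z^k\in P_C^{\eta_k}\Big(y^k+\frac{1+\eta_k}{\theta_k}(p^{k+1}-y^k)\Big).$$

*Then $\{x^k\}$ and $\{y^k\}$ converge strongly to $P_\Omega(x^0)$.*

*Proof.* Let $\Delta=\operatorname{diam}C$ and $d=(p^{k+1}-y^k)/\theta_k$. For $c\in C$,

$$(1+\eta_k)\langle d,c-z^k\rangle\le\eta_k+\langle z^k-y^k,c-z^k\rangle\le\eta_k+\Delta^2.$$

Hence $\langle y^k+d-z^k,c-z^k\rangle\le1+2\Delta^2$. The iteration is thus an instance of Algorithm 3.1 with constant tolerance $1+2\Delta^2$, and Theorem 3.5(i) applies. ∎

## 4 SHARPNESS OF THE TOLERANCE CONDITION

Fix $H$ and a positive sequence $\{\eta_k\}$. By a *method* we mean a deterministic procedure of the following kind. It is given $x^0$, a point $y^0\in C$, and complete knowledge of $F$, the $S_j$ and $\{\eta_k\}$. At step $k=0,1,\dots$, it chooses any $q^k\in H$, receives some $z^k\in P_C^{\eta_k}(q^k)$, and outputs a point $x^{k+1}\in H$. Its choices may depend arbitrarily on everything received so far, but it has no other information about $C$.

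We call $\{\eta_k\}$ *admissible for $H$* if some method converges strongly to a point of $\Omega$ for every problem satisfying A1–A4, all starting points, and all valid answers $z^k$.

The lower bound adapts the resisting oracle technique of [15] and the simplex example known from conditional gradient methods [10]. The vertices of our simplex have lengths $\sqrt{\eta_k}$, and the method cannot tell whether the origin is a further vertex.

**Lemma 4.1.** *Let $\dim H=\infty$, $F(x)=\{x\}$, $S_j=I$, $\rho>0$ and $N\in\mathbb N\cup\{\infty\}$. Suppose that*

$$\sigma:=\rho^{-2}+\sum_{k<N}\eta_k^{-1}<\infty.$$

*For every method there are closed convex sets $C\subset C'$, a point $y^0\in C$, and answers $z^k$, $k<N$, that are valid for both sets. The unique solutions of the two problems are at least $\sigma^{-1/2}$ apart, and both lie within distance $\rho$ of $y^0$.*

*Proof.* Choose $a_{-1}$ of norm $\rho$, and put $y^0=a_{-1}$. Once the method has chosen $q^k$, select $a_k$ with $\|a_k\|^2=\eta_k$, orthogonal to

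$$a_{-1},\dots,a_{k-1},\ q^0,\dots,q^k.$$

Let $z^k$ be the exact projection of $q^k$ onto $\operatorname{conv}\{a_{-1},\dots,a_k\}$. Define

$$C=\overline{\operatorname{conv}}\{a_i:-1\le i<N\},\qquad C'=\overline{\operatorname{conv}}(C\cup\{0\}).$$

Fix $k<N$. For $i\le k$, we have $\langle q^k-z^k,a_i-z^k\rangle\le0$. If $c=0$, or $c=a_i$ with $i>k$, then $c$ is orthogonal to $q^k-z^k$. Using $\langle q^k,a_k\rangle=0$, we obtain

$$\langle q^k-z^k,c-z^k\rangle=\langle q^k-z^k,a_k-z^k\rangle+\langle z^k,a_k\rangle\le\|a_k\|^2=\eta_k.$$

These inequalities pass to closed convex hulls. As $z^k\in C$, it belongs to both $P_C^{\eta_k}(q^k)$ and $P_{C'}^{\eta_k}(q^k)$.

The solutions of the two problems are $P_C(0)$ and $P_{C'}(0)=0$. For a finite convex combination $c=\sum_it_ia_i$, orthogonality and the Cauchy–Schwarz inequality give

$$1=\Big(\sum_it_i\Big)^2\le\Big(\sum_it_i^2\|a_i\|^2\Big)\Big(\sum_i\|a_i\|^{-2}\Big)\le\sigma\|c\|^2.$$

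Thus $\|P_C(0)\|\ge\sigma^{-1/2}$. Finally, $\|y^0-P_C(0)\|\le\|y^0\|=\rho$, because $P_C$ is nonexpansive and fixes $y^0$. ∎

In finite dimension, by contrast, suitable queries determine $C$ whatever the tolerances are.

**Lemma 4.2.** *Let $\dim H<\infty$. Let $\{d^k\}$ run through a countable dense set $E\subset H$, taking each value infinitely often. Put $t_k=(k+1)(1+\eta_k)$, and let $z^k\in P_C^{\eta_k}(t_kd^k)$. Define*

$$C_N^-=\operatorname{conv}\{z^0,\dots,z^N\},\qquad C_N^+=\{c\in H:\ \langle t_kd^k-z^k,c-z^k\rangle\le\eta_k,\ 0\le k\le N\}.$$

*Then $C_N^-\subset C\subset C_N^+$, and $\operatorname{dist}(q,C_N^\pm)\to\operatorname{dist}(q,C)$ for every $q\in H$.*

*Proof.* The inclusions follow from (1). Put $C^-=\overline{\bigcup_NC_N^-}$ and $C^+=\bigcap_NC_N^+$. By monotonicity and compactness of balls, $\operatorname{dist}(q,C_N^\pm)\to\operatorname{dist}(q,C^\pm)$. It remains to show that $C^-=C^+$.

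Let $A$ be either of these two sets. Then $z^k\in P_A^{\eta_k}(t_kd^k)$ for all $k$, so Lemma 2.3(iii) gives

$$\|z^k-t_kd^k\|^2\le\|a-t_kd^k\|^2+2\eta_k\qquad\forall a\in A.\tag{19}$$

We show that the answers determine $A$. Fix $d\in E$; all limits below are taken along the indices with $d^k=d$.

Let $\Gamma$ be the recession cone of $A$. Taking $a=c+t_kP_\Gamma(d)$ in (19), with $c\in A$ fixed, gives

$$\limsup_k\|z^k/t_k-d\|\le\operatorname{dist}(d,\Gamma).$$

Every cluster point of $z^k/t_k$ lies in $\Gamma$, so $z^k/t_k\to P_\Gamma(d)$. Therefore $\Gamma=\overline{P_\Gamma(E)}$ is the same for $C^-$ and $C^+$.

Put $Y=(\Gamma\cap-\Gamma)^\perp$ and $e=P_Y(d)$. Then $A=(A\cap Y)+Y^\perp$. For $c\in A\cap Y$, take $a=c+t_k(d-e)$ in (19). This gives

$$\|P_Y(z^k)-t_ke\|^2\le\|c-t_ke\|^2+2\eta_k,$$

and hence

$$\langle e,z^k\rangle\ge\langle e,c\rangle-\frac{\|c\|^2+2\eta_k}{2t_k}.$$

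Thus $\langle e,z^k\rangle\to\sup_{a\in A}\langle e,a\rangle$, whether this supremum is finite or not. The support functions of $C^-$ and $C^+$ therefore agree on the dense subset $P_Y(E)$ of $Y$.

The domain of the support function of a nonempty closed convex set has as its closure the polar of the recession cone [16, Corollary 14.2.1]. Here this polar is $\Gamma^\circ$, which spans $Y$. So the two domains have the same relative interior, and it is open in $Y$. Both functions are continuous there, and hence they agree there.

Closed proper convex functions that agree on the common relative interior of their domains are equal [16, Corollary 7.3.4]. Therefore $C^-=C^+$. ∎

**Theorem 4.3.** *A positive sequence $\{\eta_k\}$ is admissible for $H$ if and only if*

$$\dim H<\infty\qquad\text{or}\qquad\sum_k\frac1{\eta_k}=\infty.$$

*In both cases the limit can be taken to be $P_\Omega(x^0)$. If both conditions fail, no method guarantees even weak convergence to the solution for $F(x)=\{x\}$ and $S_j=I$.*

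*Proof.* If the series diverges, apply Theorem 3.5.

Suppose that $\dim H=\infty$ and the series converges. Apply Lemma 4.1 with $N=\infty$. The method produces the same sequence for two problems with different unique solutions, so it fails to converge weakly to the solution of at least one of them.

Finally, let $\dim H<\infty$, and make the queries of Lemma 4.2. For any given $q$, the test

$$\operatorname{dist}^2(q,C_N^-)\le\operatorname{dist}^2(q,C_N^+)+2$$

uses only the answers received, and it is passed for all large $N$. When it is passed, the point $z=P_{C_N^-}(q)$ belongs to $C$ and satisfies $D(z,q)\le1$.

Run Algorithm 3.1 with tolerance $1$ and parameters (18). At each Step 3, make at least one further query, and continue until the test supplies the required point. Meanwhile, output the latest iterate. Every iteration ends after finitely many queries, so Theorem 3.5(i) gives strong convergence to $P_\Omega(x^0)$. ∎

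The partial sums of the same series also govern the speed of convergence. In the next result there are no fixed point constraints.

**Theorem 4.4.** *Consider problems (MVI) in which $F$ is $\mu$-strongly pseudomonotone and $L$-Lipschitz in the Hausdorff distance, and a solution $x^*$ satisfies $\|y^0-x^*\|\le\rho$. Suppose that $\mu,L,\rho>0$ are known.*

(i) *There are a method and a constant $K$, depending only on $L/\mu$, such that for all $N\ge1$,*

$$\|x^N-x^*\|^2\le K\Big(\frac1{\rho^2}+\sum_{k<N}\frac1{\rho^2+\eta_k}\Big)^{-1}.$$

(ii) *If $\dim H=\infty$, then for every method and every $N\ge1$ there are such a problem, with $\mu=L=1$, and valid answers for which*

$$\|x^N-x^*\|^2\ge\frac14\Big(\frac1{\rho^2}+\sum_{k<N}\frac1{\eta_k}\Big)^{-1}.$$

*When $\eta_k\ge\rho^2$ for all $k$, the two bounds differ by a factor of at most $8K$.*

*Proof.* Part (ii) follows from Lemma 4.1 and the triangle inequality.

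For (i), put $\tau=\mu/L^2$, $\gamma=(1+\mu^2/L^2)^{-1/2}$ and $\omega=(1+\gamma)/2$. We begin with the standard estimate for an exact projection step. Let $a\in C$, $u\in F(a)$ and $\bar p=P_C(a-\tau u)$. Choose $v\in F(\bar p)$ with $\|u-v\|\le L\|a-\bar p\|$. Since $\langle v,\bar p-x^*\rangle\ge\mu\|\bar p-x^*\|^2$, we have

$$\begin{aligned}\|\bar p-x^*\|^2&\le\|a-x^*\|^2-\|a-\bar p\|^2-2\tau\langle u,\bar p-x^*\rangle\\&\le\|a-x^*\|^2-(2\tau\mu-\tau^2L^2)\|\bar p-x^*\|^2.\end{aligned}$$

Thus $\|\bar p-x^*\|\le\gamma\|a-x^*\|$.

The method works in stages, starting from $a^0=y^0$. At the start of stage $n$, suppose that $a^n\in C$ and $\|a^n-x^*\|\le\rho\omega^n$. Fix $p=a^n-\tau u$ with $u\in F(a^n)$. Starting from $y=a^n$, repeat the step of Lemma 2.4. At the call with index $k$, use

$$w=\frac1{\rho^2+\eta_k},\qquad\theta=\frac{2w}{B+2w},$$

where $B$ is the sum of the weights $w$ of the earlier calls in this stage.

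After this call, $D(y,p)\le4/(B+w)$. For $B=0$, this holds because $\theta=1$ and $\eta_k\le1/w$. For $B>0$, it follows by induction from

$$(1-\theta)\frac4B+\frac{\theta^2}w=\frac{4(B+3w)}{(B+2w)^2}\le\frac4{B+w}.$$

End the stage as soon as its total weight reaches

$$G_n=\frac8{(\omega-\gamma)^2\rho^2\omega^{2n}},$$

and set $a^{n+1}=y$. Lemma 2.3(i) gives $\|a^{n+1}-P_C(p)\|\le(\omega-\gamma)\rho\omega^n$. Hence $\|a^{n+1}-x^*\|\le\rho\omega^{n+1}$.

If exactly $n$ stages have been completed after $N$ calls, output $x^N=a^n$. Each weight is at most $\rho^{-2}\le G_0$. So each completed stage $i$ has total weight at most $2G_i$, while the current stage has weight less than $G_n$. Therefore

$$\frac1{\rho^2}+\sum_{k<N}\frac1{\rho^2+\eta_k}\le2\sum_{i\le n}G_i\le\frac{2G_n}{1-\omega^2}.$$

Since $\|x^N-x^*\|^2\le\rho^2\omega^{2n}$, assertion (i) holds with $K=16/\big((\omega-\gamma)^2(1-\omega^2)\big)$. ∎

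## 5 CONCLUSIONS

Under A1–A4, the accuracy of the approximate projections need not improve during the iteration. One feasible approximate projection per step gives strong convergence to the nearest common solution whenever $\sum_k1/\eta_k=\infty$. In infinite dimension, no deterministic method can weaken this condition for general closed convex sets. For example, tolerances of order $k\log k$ are admissible, while those of order $k(\log k)^2$ are not.

These results concern absolute tolerances, exactly feasible answers and unrestricted query points. They count projections and do not measure the arithmetic cost of computing them. Randomized methods are not covered by the lower bounds.
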